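# The Resolution Limit for Latent Groups of Break Points in High-Dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

### Abstract

This paper determines when the latent groups in a panel with heterogeneous break points can be recovered. Each of $N$ functional time series of length $T$ has at most one mean break. At most $s$ series break, at no more than $K$ distinct points that are at least $\Delta$ apart. The strengths of the groups (sums of squared jump norms) differ by a factor of at most $L$. We prove that, up to a logarithm, the smallest strength at which the groups can be counted and dated is
$$\frac1\Delta\min\big\{KL,\ (sL)^{1/3},\ s^{1/2}\big\}+\frac1T\min\big\{s,\ (NT/\Delta)^{1/2}\big\}.$$
For $L\le 3s^{1/3}$ we find the exact logarithmic factors, and for a Gaussian panel with a growing number of groups we find the sharp constant. The rates are attained under serial and cross-sectional dependence, and one estimator comes within a logarithm of them without knowing $K$, $L$, $s$ or $\Delta$. In particular, groups that break at consecutive dates can be counted and dated exactly even when no individual break is detectable. We also find the threshold for recovering the group membership.

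*Keywords*: exact recovery, functional time series, latent groups, minimax rate, structural breaks.

## 1 Introduction

Structural breaks in a single functional time series are well understood (e.g., Aue, Rice and Sönmez, 2018), and so is a break shared by all the series of a panel (e.g., Bai, 2010; Liu, Gao and Samworth, 2021). Large panels, however, seldom break all at once. Li, Li and Shang (2023) describe this by a latent structure in which each subject breaks at most once and the subjects fall into an unknown number of groups with a common break point. They date every subject, cluster the dates, and then pool within clusters. Their consistency theorem for the group number needs every nonzero jump to be bounded away from zero and a fixed number of break points at distances proportional to $T$. Tang, Zhuang and Zhou (2026) keep these conditions. The main reason for pooling a panel is that the individual series are not informative enough, so the central question is how weak and how close the groups may be before the structure is lost.

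Two lines of work bear on this question. The first makes simultaneous inference on the individual series (Bastian et al., 2026; Bücher and Decker, 2026), and so concerns breaks that are visible one at a time. The second regards the panel as one vector with multiple change points. There Pilliat, Carpentier and Verzelen (2023) find the minimax condition, which for dense changes requires a squared jump norm of order $\{N\ln(T/\Delta)\}^{1/2}/\Delta$ at spacing $\Delta$. Their model lets a coordinate change repeatedly, so this is not the limit for the latent group model. Sharp results for dating a single common break are given by Reale, Price and Robertson (2026). To our knowledge, the limit for several latent groups has not been determined.

We determine this limit as a function of the dimension, sample size, sparsity, group number, spacing and imbalance. It is a sum of two terms. One is the cost of learning the jump functions. For a bounded number of groups it has the form known from sparse classification and single-break dating (Ingster, Pouet and Tsybakov, 2009; Reale, Price and Robertson, 2026). The other is the cost of interference between groups. It grows roughly linearly with the group number and then saturates at the cube root of the number of broken subjects. For a bounded number of comparable groups, with no spacing condition and $N$ of order $T$, exact recovery needs only that the group strengths diverge. The general theory asks for strengths of order $(N\ln N)^{1/2}$.

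Our estimator takes the inner product of a short-window and a long-window difference of means, stratifies the subjects by a preliminary score, and searches from coarse to fine scales. It never dates an individual subject. Projection on an estimated jump direction is used by Wang and Samworth (2018), and we aggregate local tests in the spirit of Pilliat, Carpentier and Verzelen (2023) and Fryzlewicz (2024). The lower bounds apply the second-moment method to random break points, as in the multi-path model of Joseph and Wolfson (1993).

Section 2 sets out the model. Section 3 gives the minimax rate and the sharp constant. Section 4 treats adaptation and group membership, and Section 5 concludes. The theorems are proved in Appendix A and the supporting propositions in Appendix B. We write $\mathscr H$ for a separable real Hilbert space, such as $L_2[0,1]$, and give $\mathscr H^N$ the sum inner product. The operator and Hilbert–Schmidt norms are $\|\cdot\|_O$ and $\|\cdot\|_{HS}$. Let $[N]=\{1,\dots,N\}$, and let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x\ge1$. Generic positive constants are $c$ and $C$.

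## 2 Model and assumptions

We observe $\mathscr H$-valued data
$$X_{it}=\mu_i+\delta_iI(t>\tau_i)+\epsilon_{it},\qquad i\in[N],\quad t=1,\dots,T.\tag{2.1}$$
Fix $\omega\in(0,1/4]$ and suppose $T\ge8/\omega$. The break points lie in $\mathcal T=\mathbb Z\cap[\omega T,(1-\omega)T]$. Let $\mathcal C_\bullet=\{i:\delta_i\ne0\}$, and let $b_1<\dots<b_{K_0}$ be the distinct values of $\tau_i$ on $\mathcal C_\bullet$. The $k$-th group and its *strength* are
$$\mathcal C(b_k)=\{i\in\mathcal C_\bullet:\tau_i=b_k\},\qquad \rho_k=\sum_{i\in\mathcal C(b_k)}\|\delta_i\|^2 .$$
Put $\rho_{\min}=\min_k\rho_k$. Let $\Theta(\rho)$ consist of the configurations with no break and those with
$$K_0\le K,\quad \min_k(b_{k+1}-b_k)\ge\Delta,\quad|\mathcal C_\bullet|\le s,\quad\rho_{\min}\ge\rho,\quad\max_k\rho_k\le L\rho_{\min}.\tag{2.2}$$
Here $2\le K\le s\le N$ and $1\le\Delta\le T/(2K)$ are integers, and $3\le L\le\infty$. The $\mu_i$, the individual jumps and the group sizes are otherwise unrestricted. An estimator *resolves the groups* if
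$$\widehat K=K_0\quad\text{and}\quad\max_k|\widehat b_k-b_k|<\Delta/4 .$$
For $\Delta=1$ there is no spacing condition, and this means exact recovery of all the break points.

**Assumption 1.** *(i) The vector $\boldsymbol\epsilon_t=(\epsilon_{1t},\dots,\epsilon_{Nt})$ equals $\sum_{j\in\mathbb Z}\sum_{l\ge1}\mathbf a_{jl}\xi_{t-j,l}$, where $\mathbf a_{jl}\in\mathscr H^N$ and $\sum_{j,l}\|\mathbf a_{jl}\|^2<\infty$. The $\xi_{tl}$ are independent real variables with mean zero, variance one and $\mathsf E\exp(\xi_{tl}^2/\kappa^2)\le2$ for a fixed $\kappa\ge2$.*

*(ii) For all $\mathbf f\in\mathscr H^N$, all $i$, and all real weights with $\sum_{t=1}^Tw_t^2=1$,*
$$\mathsf E\Big\langle\mathbf f,\sum_tw_t\boldsymbol\epsilon_t\Big\rangle^2\le\|\mathbf f\|^2,\qquad\mathsf E\Big\|\sum_tw_t\epsilon_{it}\Big\|^2\le1 .$$

Part (ii) says that the data have been divided by a known bound on the long-run noise level. It holds if the operator norms of the autocovariances of $\boldsymbol\epsilon_t$ sum to at most one and $\sum_j|\mathsf E\langle\epsilon_{i0},\epsilon_{ij}\rangle|\le1$ for each $i$. The covariance structure is otherwise unknown. It may vary over subjects and may involve correlation over both $i$ and $t$.

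Put $H=\lfloor\omega T/8\rfloor_2$. Call the errors at times $t\le H$ or $t>T-H$ *outer*, and those at times $2H<t\le T-2H$ *inner*. Let $\beta$ be the total variation distance between the joint law of these two blocks and the product of their laws. It vanishes for $H$-dependent errors and is at most three times the $\beta$-mixing coefficient of $(\boldsymbol\epsilon_t)$ at lag $H$. The lower bounds use the following special case of Assumption 1, in which $\beta=0$.

**Assumption 2.** *The $\epsilon_{it}$ are i.i.d. centred Gaussian. Their covariance operator is known and has trace at most one and largest eigenvalue $\lambda>0$.*

## 3 Estimating the group number and break points

For $S\subset[N]$ define the moving difference
$$D_r^S(t)=\Big(\frac1r\sum_{j=1}^r(X_{i,t+j}-X_{i,t+1-j})\Big)_{i\in S}.$$
Its $i$-th entry has mean $\delta_i\phi_r(t-\tau_i)$, where $\phi_r(x)=(1-|x|/r)_+$. For $r\le h\le H$ let
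$$Q^S_{r,h}(t)=\langle D_r^S(t),D_h^S(t)\rangle-\langle D_r^S(3H),D_h^S(3H)\rangle .\tag{3.1}$$
The short window separates neighbouring groups, and the long window estimates the jump functions. The second term is computed before any break and removes the bias exactly. For $u\ge1$ set
$$Z^S_{r,h}(t;u)=Q^S_{r,h}(t)-C_0\Big(\frac ur\Big)^{1/2}\Big\{\|D_h^S(t)\|+\Big(\frac{|S|+u}h\Big)^{1/2}\Big\},$$
where $C_0$ is a sufficiently large constant depending only on $\kappa$.

We next define a coarse-to-fine search. Given powers of two $r\le h\le H$, let $r_j=2^jr$ for $0\le j\le\bar j$, where $r_{\bar j}=H$. Put $h_j=h\vee r_j$, $g_j=1\vee(r_j/2)$ and $[t]_j=g_j\lfloor t/g_j\rfloor$. For $\theta\ge0$ let
$$\mathcal A(S,r,h,u,\theta)=\big\{t\in\mathcal T:\ Z^S_{r_j,h_j}([t]_j;u+j)>\theta\ \text{ for all }0\le j\le\bar j\big\}.\tag{3.2}$$

To state the rate, suppose $L<\infty$ and write
$$\ell=\ln(eK),\quad K_*=\Big(\frac s{L^2\ell}\Big)^{1/3},\quad s_*=\Big(\frac{NT}\Delta\Big)^{1/2},\quad y=\frac s{s_*},\quad\ell_0=\ln\big[e\{K\wedge(1\vee y)\}\big].$$
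Let $\psi=\psi_1+\psi_2$, where
$$\psi_1=\frac{\min\{KL\ell,\ (sL\ell^2)^{1/3}\}}\Delta=\frac{(K\wedge K_*)L\ell}\Delta,\qquad
\psi_2=\begin{cases}(s/T)\ln(es_*/s),&s\le s_*,\\ (s_*/T)\,\ell_0^{1/2},&s>s_*.\end{cases}\tag{3.3}$$
The short window is $r_*=\lfloor H\wedge(1\vee\Delta/8)\rfloor_2$. The long window is $h_*=H$ if $K\le K_*$, and $h_*=\lfloor H\wedge\{(1\vee K_*)\Delta\}\rfloor_2$ otherwise.

To exploit sparsity, score the subjects on the outer observations by
$$W_i=\frac H{C_0}\Big\|\frac1H\sum_{t=1}^H(X_{i,T+1-t}-X_{it})\Big\|^2 .$$
Let $m_0=0\vee\lfloor4\ln(1/y)\rfloor$, $\bar m=\lceil\ln(eN/s)\rceil$ and $d_m=m-m_0+1$. Form the strata $S_\infty=\{i:W_i\ge\bar m\}$ and $S_m=\{i:m\le W_i<m+1\}$. For a constant $A\ge1$ define
$$\widehat{\mathcal A}=\mathcal A(S_\infty,r_*,h_*,A\ell,0)\ \cup\bigcup_{m_0\le m<\bar m}\mathcal A\big(S_m,r_*,H,Ad_m\ell_0,\psi/d_m^2\big).\tag{3.4}$$
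Cut $\widehat{\mathcal A}$ at every gap longer than $\Delta/2$. Let $\widehat K$ be the number of pieces and $\widehat b_k$ the first point of the $k$-th piece.

**Theorem 1.** *Let $L\le3s^{1/3}$ and $\alpha\in(0,1)$.*

*(i) Suppose Assumption 1 holds. There are $A$ and $C$, depending only on $\alpha,\kappa,\omega$, such that for every configuration in $\Theta(C\psi)$ the estimator resolves the groups with probability at least $1-\alpha-\beta$. If $s=N$, one may use $\widehat{\mathcal A}=\mathcal A([N],r_*,h_*,A\ell,0)$ and omit $\beta$.*

*(ii) Suppose Assumption 2 holds. There is an absolute constant $c>0$ such that*
$$\inf_{\widehat K}\ \sup_{\Theta(c\lambda\psi)}\mathsf P(\widehat K\ne K_0)\ge1/4,$$
*where the infimum is over all estimators.*

The theorem is non-asymptotic, and it shows that counting the groups is as hard as counting and dating them. For $s=N$ and bounded $L$, inequality (A.5) below gives
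$$\psi\asymp\frac{\min\{K\ell,\ (N\ell^2)^{1/3}\}}\Delta+\Big(\frac{N\ell}{T\Delta}\Big)^{1/2}.$$
With $K$ fixed and $\Delta\asymp T$, this is $N^{1/2}/T$. The conditions of Theorem 3 in Li, Li and Shang (2023) force strengths of order $N$ in that case, although their error assumptions and ours are not nested.

The interference term $\psi_1$ has a simple explanation. A subject that is too weak to be dated adds noise at every nearby break point. With $J$ groups of such subjects the noise variance is about $JL\rho$, so resolving a group needs $\rho\Delta\gtrsim JL$. But a subject is undatable within a stretch of $J$ groups only if $\|\delta_i\|^2J\Delta\lesssim1$. With $s$ subjects this caps $J$ at about $(s/L^2)^{1/3}$.

For real-valued Gaussian panels we can locate the transition exactly. Let $T_\omega=\omega(1-\omega)T$ and
$$\psi^\sharp=8KL\ln K+\Big\{(8KL\ln K)^2+\frac{16N\ln K}{T_\omega}\Big\}^{1/2}.$$

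**Theorem 2.** *Let $\mathscr H=\mathbb R$, let the errors be i.i.d. $\mathsf N(0,1)$, and take $s=N$ and $\Delta=1$. Suppose $K\to\infty$ and $\ln(KL)=o(\ln(N\wedge T))$. Fix $\eta\in(0,1)$.*

*(i) Some estimator recovers the set $\{b_1,\dots,b_{K_0}\}$ exactly with probability tending to one, uniformly over $\Theta((1+\eta)\psi^\sharp)$.*

*(ii) $\inf_{\widehat K}\sup_{\Theta((1-\eta)\psi^\sharp)}\mathsf P(\widehat K\ne K_0)\to1$.*

Just above $\psi^\sharp$ every break point can be found, and just below it not even their number can. The threshold is the root of a quadratic, as is that of Ndaoud (2022) for clustering a two-component Gaussian mixture.

## 4 Adaptive estimation and the group membership

The next estimator does not use $K$, $L$, $s$ or $\Delta$. Let $u=\ln(4NT^3/\alpha)$, $S^+=\{i:W_i\ge u\}$ and $S^-=[N]\setminus S^+$. For $t\in\mathcal T$ and a power of two $r\le H$, call the interval $\{t':|t'-t|<r\}$ *significant* if $Z^S_{r,h}(t;u)>0$ for some $S\in\{S^+,S^-\}$ and some power of two $h\in[r,H]$. Go through the significant intervals in order of increasing length, and retain each one that is disjoint from those already retained. Estimate $K_0$ by their number and the break points by their centres. The statistics require $O(NT\ln^2T)$ inner products in $\mathscr H$. Let
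$$\psi^\circ=\frac1\Delta\min\{KL,(sL)^{1/3},s^{1/2}\}+\frac{s\wedge s_*}T .$$

**Theorem 3.** *Suppose Assumption 1 holds, and let $3\le L\le\infty$. The constant $C$ below depends only on $\kappa$ and $\omega$.*

*(i) For any configuration with $|\mathcal C_\bullet|\le s$, the following holds with probability at least $1-\alpha-\beta$. Every retained interval contains a break point. Moreover, let $k$ and powers of two $r\le h\le H$ be such that no other break point is within distance $3(r-1)$ of $b_k$, and*
$$\rho_k\ge Cu\min\Big\{\frac sT,\Big(\frac N{Tr}\Big)^{1/2}\Big\},\qquad\rho_k^2\ge\frac{Cu}r\Big(\sum_{l:|b_l-b_k|<h}\rho_l+\frac{s+u}h\Big).\tag{4.1}$$
*Then some retained interval contains $b_k$ and no other break point, and its centre is within $r-1$ of $b_k$.*

*(ii) On $\Theta(Cu\psi^\circ)$ the estimator resolves the groups with probability at least $1-\alpha-\beta$.*

*(iii) Under Assumption 2, $\inf_{\widehat K}\sup_{\Theta(c\lambda\psi^\circ)}\mathsf P(\widehat K\ne K_0)\ge1/4$ for an absolute constant $c>0$.*

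Part (i) gives a lower confidence bound for $K_0$ with no signal condition, together with a guarantee for each group separately. Parts (ii) and (iii) determine the threshold within the factor $u$ for every degree of imbalance.

We finally consider the membership. Let $\Theta'(a)$ be the set of configurations that satisfy the first three conditions in (2.2) and have $\|\delta_i\|^2\ge a$ for all $i\in\mathcal C_\bullet$. Put
$$a_*=\frac{\ln(es)}\Delta+\frac{\ln(eN)}T .$$

**Theorem 4.** *(i) Under Assumption 1, there are $C=C(\alpha,\kappa,\omega)$ and an estimator that recovers the list $\mathcal C(b_1),\dots,\mathcal C(b_{K_0})$ with probability at least $1-\alpha$ throughout $\Theta'(Ca_*)$.*

*(ii) Under Assumption 2, there is an absolute $c>0$ such that every estimator of this list has maximal error probability at least $1/4$ over $\Theta'(c\lambda a_*)$.*

Recovering the membership can be much harder than resolving the groups. Take standard normal errors, $N=T^3$ and $\delta_i^2=T^{-7/4}$, and assign the subjects at random to two consecutive dates. The strengths are of order $T^{5/4}$ while $\psi\asymp T$, so the group number and both dates are recovered exactly. Yet $T\delta_i^2\to0$, so no single break can be detected, and by (A.8) no subject can be classified asymptotically better than by a coin toss. Any analysis that passes through correct classification therefore misses the threshold by a polynomial factor.

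## 5 Conclusion

We have found the signal strength that is necessary and sufficient for counting and dating latent groups of break points. It depends on the total strength of each group and requires neither detectable individual breaks nor well-separated dates. Several questions remain open: the exact logarithmic factors for $L>3s^{1/3}$, the exact price of adaptation, and the sharp constant for general functional errors. Our calibration constants are conservative, and we have not studied numerical performance.

## Appendix A: Proofs of the main results

We first state five propositions, which are proved in Appendix B. The first three hold under Assumption 1. For $S\subset[N]$ write
$$\rho_k(S)=\sum_{i\in S\cap\mathcal C(b_k)}\|\delta_i\|^2,\qquad R(S)=\sum_k\rho_k(S),\qquad V_h(S)=\max_t\sum_{k:|b_k-t|<h}\rho_k(S).$$

**Proposition A.1.** *Let $S$ be non-random, $r\le h\le H$, $3H\le t\le T-3H$ and $u\ge1$. Put*
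$$q=\sum_k\rho_k(S)\phi_r(t-b_k)\phi_h(t-b_k),\qquad v=\sum_k\rho_k(S)\phi_h^2(t-b_k).$$
*There is $C_1=C_1(\kappa)$ such that, with probability at least $1-e^{-u}$,*
$$q-\Big\{\frac{C_1u}r\Big(v+\frac{|S|+u}h\Big)\Big\}^{1/2}\le Z^S_{r,h}(t;u)\le q.\tag{A.1}$$

**Proposition A.2.** *Let $S$ be non-random. Let $M$ be the smaller of $|\{k:\rho_k(S)>0\}|$ and $R(S)/\theta$, the latter being read as $\infty$ if $\theta=0$. With probability at least $1-C(1+M)e^{-u}$, every point of $\mathcal A(S,r,h,u,\theta)$ is within $2(r-1)$ of a break point, and this set contains every $b_k$ for which*
$$\rho_k(S)\ge8\theta,\qquad\rho_k(S)^2\ge\frac{C_2u}r\Big\{V_h(S)+\frac{|S|+u}h\Big\}.\tag{A.2}$$
*Here $C$ and $C_2$ depend only on $\kappa$ and $\omega$.*

**Proposition A.3.** *There are functions $\zeta_i\ge0$ of the outer errors such that*
$$\big|W_i^{1/2}-(H/C_0)^{1/2}\|\delta_i\|\big|\le\zeta_i^{1/2},\qquad\mathsf P(\zeta_i\ge x)\le2e^{-x}.\tag{A.3}$$
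*If $|\mathcal C_\bullet|\le s$, then for every integer $x\ge0$,*
$$\mathsf E|\{i:W_i\ge x\}|\le s+2Ne^{-x},\qquad\mathsf ER(\{i:W_i<x\})\le Csx/T.\tag{A.4}$$

**Proposition A.4.** *Suppose Assumption 2 holds, and let $1\le J\le(K/2)\wedge s^{1/3}$ be an integer. There are absolute constants $c,s_0$ such that $\inf_{\widehat K}\sup_{\Theta(\lambda\rho)}\mathsf P(\widehat K\ne K_0)\ge1/4$ in each of these cases:*

*(a) $s\ge s_0$, $J^3L^2\le9s$ and $\rho\le c\Delta^{-1}\min\{JL\ln(eJ),\ s/(J^2L)\}$;*

*(b) $s\ge s_0$ and $\rho\le\dfrac s{8JT}\ln\Big[1+\dfrac{2J}y\{\ln(1+J/4)\}^{1/2}\Big]$;*

*(c) $\rho\le c\max\{1/\Delta,\ \ln(eN)/T\}$.*

**Proposition A.5.** *Let $w\in\mathbb R^T$ vanish on a set $\mathcal W$ of at most $K$ coordinates, with $T_*=\|w\|^2>0$. Let $z$ be a random vector supported on $\mathcal W$ with entries in $[-1,1]$. Let $P$ be the law of $X=\delta(w+z)+\xi$, where $z$, $\delta\sim\mathsf N(0,a)$ and $\xi\sim\mathsf N(0,I)$ are independent and $0<a\le1$. Put*
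$$G=\frac{\langle w,X\rangle}{\{T_*(1+aT_*)\}^{1/2}},\qquad Y=X|_{\mathcal W},\qquad\nu^2=\frac{a^2T_*}{1+aT_*}.$$
*Let $\widetilde P$ agree with $P$ on the coordinates outside $\mathcal W$ and, given these, make $Y\sim\mathsf N(\nu G\,\mathsf Ez,I)$. Then the squared Hellinger distance between $P$ and $\widetilde P$ is at most $CK^4a^2$.*

**Proof of Theorem 1.** We have $\ell_0\le\ell\le K\le s$, $c\Delta\le r_*\le h_*$ and $2(r_*-1)<\Delta/4$. Since $L\le3s^{1/3}$, we also have $K_*\ge cs^{1/10}$. Since $s\ge K$, we have $\Delta\psi_1\ge cK^{1/6}\ell$. We claim that
$$\{s\ell/(T\Delta)\}^{1/2}\le C\psi.\tag{A.5}$$
If $y\le1$, the left side is at most $s/T+\ell/\Delta\le C\psi$. Now let $y>1$, so that $\psi_2^2=N\ell_0/(T\Delta)$. If $s\ell\le N$ or $y\ge K^{1/6}$, the left side is at most $C\psi_2$. In the remaining case it equals $y(N\ell/s)^{1/2}/\Delta\le K^{1/6}\ell/\Delta\le C\psi_1$. This proves (A.5).

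(i) Constants may now depend on $\alpha$. The strata use only outer errors, and the searches on given sets use only inner errors. At a cost of $\beta$ in probability, we may assume that the two blocks are independent.

For $m<\bar m$ we have $s\le eNe^{-m}$. Also $sm_0/T\le4\psi_2$. By (A.4), Markov's inequality and $\sum_md_m^{-2}<2$, with probability at least $1-\alpha/2$ we have, for all $m_0\le m<\bar m$,
$$|S_\infty|\le Cs,\quad R(\{i:W_i<m_0\})\le C\psi,\quad|S_m|\le Cd_m^2Ne^{-m},\quad R(S_m)\le Cd_m^2\frac{s(m+1)}T.\tag{A.6}$$
Condition on outer errors for which (A.6) holds.

Since $m+1=m_0+d_m$, the definition of $\psi_2$ gives $s(m+1)/(T\psi)\le5d_m(1\vee y)$. The number $M$ for the search on $S_m$ is therefore at most $Cd_m^5e^{\ell_0}$. For $S_\infty$ it is at most $K$. The exceptional probabilities in Proposition A.2 sum to at most
$$Ce^{\ell-A\ell}+C\sum_{d\ge1}d^5e^{\ell_0-Ad\ell_0},$$
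which is below $\alpha/2$ for large $A$. Fix such an $A$ and work outside the exceptional events.

For $S_m$, (A.6) and $\ell_0\le s$ give $TR(S_m)+|S_m|+Ad_m\ell_0\le Cd_m^2Ne^{-m/2}$. As $V_H(S_m)\le R(S_m)$, the right side of the second inequality in (A.2) is at most
$$Cd_m^3e^{-m/2}\ell_0s_*^2/T^2\le Cd_m^3e^{-d_m/2}\psi_2^2\le C\psi^2/d_m^4 .$$
For the first step, note that if $y\le1$ then $\ell_0=1$ and $e^{-m_0/2}\le e^{1/2}y^2$, while if $y>1$ then $m_0=0$. Hence there is $C_3$ such that $b_k\in\widehat{\mathcal A}$ whenever $\rho_k(S_m)\ge C_3\psi/d_m^2$ for some $m_0\le m<\bar m$.

If there is no such $m$, (A.6) gives $\rho_k(S_\infty)\ge\rho_k-C\psi$. This is at least $\rho_{\min}/2$ once $\rho_{\min}/\psi$ exceeds a large constant. At most $K\wedge(2h_*/\Delta+1)$ break points lie within distance less than $h_*$ of any point, so
$$V_{h_*}(S_\infty)\le C(K\wedge K_*)L\rho_{\min}.$$
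By (A.5) and the identity $s\ell/K_*=(K_*L\ell)^2$, we have $s\ell/(\Delta h_*)\le C\psi^2$. For $S_\infty$, the right side of the second inequality in (A.2) is thus at most $C(\psi\rho_{\min}+\psi^2)\le\rho_{\min}^2/4$. So again $b_k\in\widehat{\mathcal A}$.

We have shown that $\widehat{\mathcal A}$ contains every break point and that each of its points is less than $\Delta/4$ from one. Points near the same break point are less than $\Delta/2$ apart, and points near different ones are more than $\Delta/2$ apart. The groups are therefore resolved. If $s=N$, the argument for $S_\infty$ applies directly to the non-random set $[N]$.

(ii) The classes $\Theta(\rho)$ decrease in $\rho$, so it suffices to treat $\psi_1$ and $\psi_2$ separately. If $s<s_0$, then $\psi\le C\{1/\Delta+\ln(eN)/T\}$, because $\ln(T/\Delta)\le T/\Delta$. Proposition A.4(c) covers this case. Now let $s\ge s_0$.

For $\psi_1$, take $J=1\vee\lfloor(K/2)\wedge K_*\rfloor$. Then $J\asymp K\wedge K_*$ and $J^3L^2\le9s$. Since $J\ge cK^{1/10}$, we have $\ln(eJ)\ge c\ell$. Also $s/(J^2L)\ge cK_*L\ell$. The bound in Proposition A.4(a) is therefore at least $c\psi_1$.

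For $\psi_2$, use Proposition A.4(b). If $y\le1$, the choice $J=1$ gives a bound of at least $c\psi_2$. If $y>1$, take $J=\lfloor(K/2)\wedge y^{1/3}\rfloor$. Then $(2J/y)\{\ln(1+J/4)\}^{1/2}\le1$ and $\ln(1+J/4)\ge c\ell_0$, so the bound is at least $cs_*\ell_0^{1/2}/T$. $\Box$

**Proof of Theorem 2.** Put $\Lambda(x)=KLx+N/T_\omega$. Then $(\psi^\sharp)^2=16\Lambda(\psi^\sharp)\ln K$, and $x/\Lambda(x)$ is increasing.

(i) Here $\rho_{\min}^2\ge16(1+\eta)\Lambda(\rho_{\min})\ln K$. Let $r=\lfloor\ln K\rfloor_2$ and $\mathcal A=\mathcal A([N],r,H,2\ln K,0)$. The right side of the second inequality in (A.2) is at most $C\Lambda(\rho_{\min})=o(\rho_{\min}^2)$. With probability tending to one, $\mathcal A$ therefore contains all break points and lies in the non-random set $\mathcal B$ of points of $\mathcal T$ within $2r$ of them. Note that $|\mathcal B|\le CK\ln K$.

For $t\in\mathcal T$, let $U_t\in\mathbb R^N$ be the average of the observation vectors after time $t+1$ minus their average before time $t$. Put
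$$F_t=\frac{\langle U_t,\mathbf X_{t+1}-\mathbf X_t\rangle}{\sqrt2\,\|U_t\|},\qquad z_K=\{(2+\eta)\ln K\}^{1/2}.$$
The estimator is $\{t\in\mathcal A:F_t>z_K\}$. Given $U_t$, the variable $F_t$ is normal with variance one and mean $\sum_{i:\tau_i=t}U_{ti}\delta_i/(\sqrt2\|U_t\|)$. This mean is zero unless $t$ is a break point.

The entries of $U_t$ are independent normals with variance $\sigma_t^2\le(1+o(1))/T_\omega$. They satisfy $|\mathsf EU_{ti}|\le|\delta_i|$, and $\mathsf EU_{ti}=\delta_i$ if $\tau_i=t$. By Gaussian concentration, with probability at least $1-2/K$ we have, at every $t=b_k$,
$$\|U_t\|\le(KL\rho_{\min}+N\sigma_t^2)^{1/2}+2\sigma_t(\ln K)^{1/2}\le(1+o(1))\Lambda(\rho_{\min})^{1/2},$$
$$\sum_{i:\tau_i=t}U_{ti}\delta_i\ge\rho_k-2\sigma_t(\rho_k\ln K)^{1/2}=(1-o(1))\rho_k .$$
The conditional mean at $b_k$ is then at least $(1-o(1))\{8(1+\eta)\ln K\}^{1/2}\ge2z_K$. A wrong decision somewhere in $\mathcal B$ has probability at most $2/K+|\mathcal B|e^{-z_K^2/2}\to0$.

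(ii) Let $\rho=(1-\eta)\psi^\sharp$, $J=\lfloor K/\ln K\rfloor$ and $t_1=\lceil\omega T\rceil$, and fix a small $\varepsilon>0$. Split the first $3J$ of the dates $t_1,\dots,t_1+K-1$ into consecutive triples. Draw $x$ uniformly from $\{0,1\}^J$. Give the $j$-th triple the weights $(1,1,1)$ if $x_j=1$ and $(3/2,0,3/2)$ if $x_j=0$. Give each remaining date the weight $(1-\varepsilon)L$. The total weight $B=(1-\varepsilon+o(1))KL$ does not depend on $x$.

Given $x$, draw the $\tau_i$ independently with probabilities proportional to the weights. Independently draw $\delta_i\sim\mathsf N(0,a)$, where $Na=(1+\varepsilon)B\rho$, and put $\mu_i=-(1-\omega)\delta_i$. (Reale, Price and Robertson, 2026, centre the baseline in the same way.) At a date of positive weight, the strength has mean $(1+\varepsilon)\rho$ times the weight and relative variance at most $3B/N$. Since $KB/N\to0$, Chebyshev's inequality shows that, with probability tending to one, the configuration lies in $\Theta(\rho)$ and $K_0=K-J+\sum_jx_j$. It remains to show that $\sum_jx_j$ cannot be guessed.

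Given $x$, the series are i.i.d. of the form in Proposition A.5. Here $\mathcal W=\{t_1+1,\dots,t_1+K-1\}$, $z(t)=I(t>\tau)-(1-\omega)$ on $\mathcal W$, and $T_*=(1+o(1))T_\omega$. Moreover,
$$NK^4a^2\le CK^4B^2\{(KL\ln K)^2/N+(\ln K)/T\}\to0 .$$
Squared Hellinger distance is subadditive over products. We may therefore replace each $P$ by $\widetilde P$ at a total variation cost $o(1)$.

Under the new law, the coordinates outside $\mathcal W$ are independent of $x$ and the $G_i$ are i.i.d. $\mathsf N(0,1)$. Given these coordinates, the statistic
$$\frac{\sum_iG_iY_i}{\nu\sum_iG_i^2}\sim\mathsf N\Big(\mathsf E(z\mid x),\ \frac I{\nu^2\sum_iG_i^2}\Big)$$
is sufficient for $x$. Changing $x_j$ moves two coordinates of $\mathsf E(z\mid x)$ by $1/(2B)$ in absolute value, and different $j$ use different coordinates. The experiment thus reduces to independent observations $F_j'\sim\mathsf N(dx_j,1)$, where
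$$d^2=\frac{\nu^2\sum_iG_i^2}{2B^2}=(1+o_P(1))\frac{(1+\varepsilon)^2\rho^2}{2(Na+N/T_*)}.$$
Eventually $(1-\varepsilon)\Lambda(\rho)\le Na+N/T_*\le2\Lambda(\rho)$. Also $\rho^2/\{16\Lambda(\rho)\ln K\}$ lies between $(1-\eta)^2$ and $1-\eta$. For small $\varepsilon$, with probability tending to one,
$$4\le d^2\le8(1-\eta/2)\ln K.\tag{A.7}$$

The $x_j$ are independent a posteriori, with log-odds $d(F_j'-d/2)$. Given $d$, these lie in $[-1,1]$ independently over $j$, each with probability at least $(2\pi d^2)^{-1/2}e^{-d^2/8}$. By (A.7), the number $n$ of such $j$ tends to infinity in probability. A sum of independent Bernoulli variables, $n$ of which have parameters in $[1/4,3/4]$, has all its atoms bounded by $Cn^{-1/2}$, by the Berry–Esseen theorem. Any guess of $\sum_jx_j$ is therefore correct with probability $o(1)$. $\Box$

**Proof of Theorem 3.** (i) As before, treat the outer and inner errors as independent. With probability at least $1-\alpha/2$, all $\zeta_i<u$. Then (A.3) gives $S^+\subset\mathcal C_\bullet$ and $R(S^-)\le Csu/T$. There are at most $2T^3$ statistics, so (A.1) holds for all of them with conditional probability at least $1-\alpha/2$. A significant interval then has $q>0$, and so contains a break point.

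Let $k,r,h$ satisfy the stated conditions. At $t=b_k$ we have $q\ge\rho_k(S)$. If $\rho_k(S^+)\ge\rho_k/2$, the second inequality in (4.1) and (A.1) give $Z^{S^+}_{r,h}(b_k;u)>0$.

Otherwise $\rho_k/2<\rho_k(S^-)\le Csu/T$. If the constant in (4.1) is large, its first inequality then forces $\rho_k$ to be at least a large multiple of $u\{N/(Tr)\}^{1/2}$. Since $R(S^-)+(N+u)/H\le CNu/T$, (A.1) gives $Z^{S^-}_{r,H}(b_k;u)>0$.

In both cases $\{t:|t-b_k|<r\}$ is significant, so it meets a retained interval of no greater length. That interval lies within $3(r-1)$ of $b_k$ and contains a break point, which can only be $b_k$.

(ii) We verify (4.1) for every $k$ with $r=r_*$. The first inequality is immediate. For the second, note that $s+u\le2su$ and
$$\{s/(T\Delta)\}^{1/2}\le\min\{s/T+1/\Delta,\ s_*/T\}\le\psi^\circ .$$
Let $\chi=\min\{KL,(sL)^{1/3},s^{1/2}\}$. According as the first, second or third term attains the minimum, take
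$$h=H,\qquad h=\lfloor H\wedge\{\Delta(s/L^2)^{1/3}\}\rfloor_2,\qquad h=r_* .$$
In the second case $L^2\le s$, so $h\ge r_*$. In each case the sum in (4.1) is at most $3\chi\rho_k$, and $s/(\Delta h)\le C(\psi^\circ)^2$. Hence (4.1) holds on $\Theta(Cu\psi^\circ)$ for large $C$. By (i), each break point has its own retained interval, centred less than $\Delta/4$ from it. There are no others, since retained intervals are disjoint and each contains a break point.

(iii) If $s<s_0$, then $\psi^\circ\le C/\Delta$ and Proposition A.4(c) applies. Let $s\ge s_0$. Proposition A.4(b) with $J=1$ gives the term $(s\wedge s_*)/T$. For the other term we may assume $L\le3s^{1/2}$, because the classes increase in $L$. Take $J=1\vee\lfloor(K/2)\wedge(s/L^2)^{1/3}\rfloor$. Then $J^3L^2\le9s$, and the bound in Proposition A.4(a) is at least $cJL/\Delta\ge c\chi/\Delta$. $\Box$

**Proof of Theorem 4.** (i) Let $x=\ln(4N/\alpha)$. By (A.3), $\{i:W_i\ge x\}=\mathcal C_\bullet$ with probability at least $1-\alpha/2$, provided $H\|\delta_i\|^2\ge4C_0x$ on $\mathcal C_\bullet$. For each selected $i$, let $\widehat\tau_i$ be the first point of $\mathcal A(\{i\},r_*,H,A\ln(es),0)$.

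Apply Proposition A.2 to the at most $s$ singletons in $\mathcal C_\bullet$. Each has $M=1$, and (A.2) follows from $\|\delta_i\|^2\ge C\ln(es)/\Delta$. For large $A$, with probability at least $1-\alpha/2$, every such $\widehat\tau_i$ exists and is less than $\Delta/4$ from $\tau_i$. Cutting the ordered $\widehat\tau_i$ at gaps longer than $\Delta/2$ returns the groups.

(ii) Reduce to real series with unit variance, as in the proof of Proposition A.4. Give the first $s$ subjects the jump $a^{1/2}$. Put $\tau_1=t_1=\lceil\omega T\rceil$, and draw $\tau_2,\dots,\tau_s$ independently and uniformly from $\{t_1,t_1+\Delta\}$. The Bayes rule misclassifies these subjects independently, each with probability
$$p=\Phi\big(-(a\Delta)^{1/2}/2\big),\tag{A.8}$$
where $\Phi$ is the standard normal distribution function. If $a\Delta\le c\ln(es)$ with $c$ small, then $(s-1)p\ge1/3$, so $(1-p)^{s-1}\le3/4$. The term $\ln(eN)/T$ follows from the second construction in the proof of Proposition A.4(c), whose configurations lie in $\Theta'(\rho)$. $\Box$

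## Appendix B: Proofs of technical results

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) and the sub-Gaussian tail bound. For a finite vector $\xi$ with entries as in Assumption 1(i), a matrix $\mathbf M$ and a vector $f$, each of
$$|\langle\xi,\mathbf M\xi\rangle-\mathsf E\langle\xi,\mathbf M\xi\rangle|\le C(\|\mathbf M\|_{HS}u^{1/2}+\|\mathbf M\|_Ou),\qquad|\langle f,\xi\rangle|\le C\|f\|u^{1/2}\tag{B.1}$$
holds with probability at least $1-2e^{-u}$, where $C=C(\kappa)$. These bounds extend to the $L_2$-convergent series below by truncation.

**Proof of Proposition A.1.** Let $n=|S|$. Write $D_r^S(t)=m_r+\mathbf A_r\xi$, where $m_r$ is the mean and $\xi$ collects all the innovations. Assumption 1(ii) gives $\|\mathbf A_r\|_O^2\le2/r$ and $\|\mathbf A_r\|_{HS}^2\le2n/r$, and likewise for $h$. Also $\langle m_r,m_h\rangle=q$ and $\|m_r\|^2\le\|m_h\|^2=v$. With a prime for the adjoint,
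$$\langle D_r^S(t),D_h^S(t)\rangle=q+\langle\mathbf A_r'm_h+\mathbf A_h'm_r,\xi\rangle+\langle\xi,\mathbf A_r'\mathbf A_h\xi\rangle .$$
The coefficient of the linear term has norm at most $(8v/r)^{1/2}$. The operator $\mathbf A_r'\mathbf A_h$ has Hilbert–Schmidt norm at most $2\{n/(rh)\}^{1/2}$ and operator norm at most $2(rh)^{-1/2}$.

The same expansion holds at time $3H$, with zero means. The two quadratic terms have equal expectations, because the errors are covariance stationary. Apply (B.1), with $u+\ln8$ in place of $u$, to the linear term, the two quadratic terms and $\|\mathbf A_h\xi\|^2$. With probability at least $1-e^{-u}$,
$$|Q^S_{r,h}(t)-q|\le C\Big(\frac ur\Big)^{1/2}\Big\{v^{1/2}+\Big(\frac{n+u}h\Big)^{1/2}\Big\},\qquad\big|\|D_h^S(t)\|-v^{1/2}\big|\le C\Big(\frac{n+u}h\Big)^{1/2}.$$
For large $C_0$, these imply both sides of (A.1). $\Box$

**Proof of Proposition A.2.** Let $q_j(t)$ be the quantity $q$ for the windows $(r_j,h_j)$. Each $b_k$ is at distance less than $r_j$ from at most four multiples of $g_j$. Hence at most $4M$ multiples of $g_j$ have $q_j>\theta$. Define the non-random sets
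$$\mathcal G_{\bar j}=\{[t]_{\bar j}:t\in\mathcal T\},\qquad\mathcal G_j=\{[t]_j:t\in\mathcal T,\ q_{j+1}([t]_{j+1})>\theta\}\quad(j<\bar j).$$
Then $|\mathcal G_{\bar j}|\le C$ and $|\mathcal G_j|\le8M$ for $j<\bar j$. With probability at least $1-C(1+M)\sum_je^{-u-j}$, inequality (A.1) with parameter $u+j$ holds at every point of every $\mathcal G_j$. We work on this event.

Let $t\in\mathcal A(S,r,h,u,\theta)$. If $[t]_j\in\mathcal G_j$, then $q_j([t]_j)>\theta$ by (A.1), and so $[t]_{j-1}\in\mathcal G_{j-1}$ when $j\ge1$. Downward induction gives $q_0([t]_0)>0$. Some break point is therefore within $r-1$ of $[t]_0$, and hence within $2(r-1)$ of $t$.

Now let $b_k$ satisfy (A.2). Since $|b_k-[b_k]_j|<r_j/2$, we have $q:=q_j([b_k]_j)\ge\rho_k(S)/4>\theta$ for all $j$. Thus $[b_k]_j\in\mathcal G_j$ for all $j$. Using $(u+j)2^{-j}\le u$ and $(u+j)^22^{-j}\le3u^2$, the squared deviation in (A.1) at level $j$ is at most
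$$\frac{C_1uv}r+\frac{3C_1u(|S|+u)}{rh}\le\frac{C_1uv}r+\frac{48C_1q^2}{C_2}.$$
If $h_j=h$, then $v\le V_h(S)$, and so $uv/r\le16q^2/C_2$. If $h_j=r_j$, then $v=q$. In that case (A.2) and $V_h(S)\ge\rho_k(S)$ give $u/r\le\rho_k(S)/C_2$, and so $uv/r\le4q^2/C_2$. For $C_2>256C_1$, the statistic therefore exceeds $q/2\ge\rho_k(S)/8\ge\theta$ at every level. $\Box$

**Proof of Proposition A.3.** Define $\zeta_i$ as $W_i$ with $\epsilon$ in place of $X$. The first part of (A.3) is the triangle inequality. By Assumption 1(ii), $C_0\zeta_i=\|\mathbf A\xi\|^2$ with $\|\mathbf A\|_{HS}^2\le2$. So (B.1) gives the tail bound for large $C_0$.

For $i\notin\mathcal C_\bullet$ we have $W_i=\zeta_i$, which proves the first part of (A.4). The second part is trivial for $x=0$. For $x\ge1$, take expectations in
$$(H/C_0)\|\delta_i\|^2I(W_i<x)\le2x+2\zeta_i$$
and sum over $\mathcal C_\bullet$. $\Box$

**Proof of Proposition A.4.** Take $\mu_i=0$ and let all jumps be multiples of a leading eigenfunction. The other scores are independent of the leading one and carry no information. After rescaling, we may therefore assume real series with $\mathsf N(0,1)$ errors. Let $\varphi$ be the standard normal density on $\mathbb R^T$, and let $\mathbf 1_\tau=(I(t>\tau))_{t\le T}$. Put
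$$t_j=\lceil\omega T\rceil+2(j-1)\Delta,\qquad t_j'=t_j+\Delta,\qquad j=1,\dots,J .$$
These dates lie in $\mathcal T$, because $2J\Delta\le T/2$.

*A common reduction for (a) and (b).* Under hypothesis $0$, a broken subject has its date uniform on $\{t_1,\dots,t_J\}$. Under hypothesis $j\ge1$, a fraction $f\le1/2$ of the mass at $t_j$ is moved to $t_j'$. The remaining choices are as follows.

- In case (a), each of the first $N'=s$ subjects has jump $a^{1/2}$, and the others have none. We put $f=3/(2L)$ and $n=s/J$.
- In case (b), each of the $N'=N$ subjects breaks with probability $s/(2N)$, with jump $\pm a^{1/2}$ and equally likely signs. We put $f=1/2$ and $n=s/(2J)$.

In both cases the subjects are independent and $a=2\rho/(fn)$.

The group sizes are binomial with means $n$, $(1-f)n$ or $fn$, all of which are at least $s^{1/2}/4$. For $s\ge s_0$, Chernoff's bound shows that all sizes are within ten per cent of their means with probability at least $7/8$. The configuration then lies in $\Theta(\rho)$. It has $K_0=J$ under hypothesis $0$ and $K_0=J+1$ otherwise.

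Let $p_j$ be the density of one of the $N'$ series under hypothesis $j$. Define the matrix $\mathbf G$ by
$$G_{jl}=\int(p_j-p_0)(p_l-p_0)/p_0,\qquad1\le j,l\le J,$$
and let $g=\|\mathbf G\|_O$. Then $\sum_{j,l}G_{jl}\le Jg$. For $m\ge2$, we have $\sum_{j,l}|G_{jl}|^m\le g^{m-2}\|\mathbf G\|_{HS}^2\le Jg^m$. By the binomial theorem, the $\chi^2$ divergence of the average of hypotheses $1,\dots,J$ from hypothesis $0$ is
$$\frac1{J^2}\sum_{j,l}(1+G_{jl})^{N'}-1\le\frac{e^{N'g}-1}J .$$
Suppose that
$$N'g\le\ln(1+J/4).\tag{B.2}$$
Then the divergence is at most $1/4$, and so is the total variation distance. Writing $\mathcal R$ for the maximal error probability of $\widehat K$ over $\Theta(\rho)$, we obtain $2(\mathcal R+1/8)\ge3/4$, that is, $\mathcal R\ge1/4$. It remains to verify (B.2).

*Case (a).* For small $c$, the hypothesis gives $2aJ\Delta=8\rho\Delta J^2L/(3s)\le1$. Subtract the vector $a^{1/2}J^{-1}\sum_j\mathbf 1_{t_j}$ from the series, and let $m_\tau$ be its resulting mean given the date $\tau$. For the dates in use, $m_\tau$ has entries bounded by $a^{1/2}$ and $\|m_\tau\|^2\le1$. Moreover $\sum_jm_{t_j}=0$, so Jensen's inequality gives $p_0\ge e^{-1/2}\varphi$.

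Let $z_j=m_{t_j'}-m_{t_j}$. Since $\int\varphi(\cdot-m)\varphi(\cdot-m')/\varphi=e^{\langle m,m'\rangle}$, we have $\mathbf G\le e^{1/2}(f/J)^2\widetilde{\mathbf G}$ as quadratic forms, where
$$\widetilde G_{jl}=\int_0^1\!\!\int_0^1\frac{\partial^2}{\partial x\,\partial x'}\exp\langle m_{t_j}+xz_j,\ m_{t_l}+x'z_l\rangle\,dx\,dx' .$$
The $z_j$ are orthogonal with $\|z_j\|^2=a\Delta$. Also $|\langle z_j,m\rangle|\le a\Delta$ for any $m$ with entries bounded by $a^{1/2}$. Consequently,
$$|\widetilde G_{jl}|\le e\{a\Delta I(j=l)+(a\Delta)^2\}.$$
The absolute row sums are at most $3ea\Delta/2$. Thus $sg\le7sf^2a\Delta/J^2=21\rho\Delta/(JL)$, and (B.2) holds for small $c$.

*Case (b).* Here $p_0\ge\varphi/2$. Let $\varphi_\tau$ be the average of the two densities $\varphi(\cdot\pm a^{1/2}\mathbf 1_\tau)$. Then
$$p_j-p_0=\frac n{2N}(\varphi_{t_j'}-\varphi_{t_j}),\qquad\int\frac{\varphi_\tau\varphi_{\tau'}}\varphi=\cosh\{a(T-\tau\vee\tau')\}.$$
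The last expression depends only on $\tau\vee\tau'$. The differences $\varphi_{t_j'}-\varphi_{t_j}$ are therefore orthogonal in $L_2(1/\varphi)$, with squared norms at most $a\Delta\sinh(aT)$. Hence
$$Ng\le\frac{n^2}{2N}a\Delta\sinh(aT)\le\frac{n^2}{2s_*^2}(e^{aT}-1)^2 .$$
As $a=8J\rho/s$ and $s_*/n=2J/y$, the hypothesis gives (B.2).

*Case (c).* Give subject 1 the jump $\rho^{1/2}$ at $t_1$. In the first construction, subject 2 has the same jump, either at $t_1$ or at $t_1'$. The $\chi^2$ divergence is $e^{\rho\Delta}-1$.

In the second construction, either no other subject breaks, or one uniformly chosen other subject has the jump $\rho^{1/2}$ at $t_1'$. The divergence is at most $(e^{\rho T}-1)/(N-1)$.

Both constructions compare $K_0=1$ with $K_0=2$ within $\Theta(\rho)$. Under (c) with small $c$, at least one of the divergences is at most $1/4$. $\Box$

**Proof of Proposition A.5.** Let $p_*$ be the density of $\mathsf N(0,I+aww^\intercal)$. Under $p_*$, the vector $Y$ is standard normal and independent of the other coordinates. Put $\gamma=a/(1+aT_*)$, $U=\langle w,X\rangle$ and $V=\langle z,Y\rangle$. Then $\gamma U=\nu G$ and $\nu^2+\gamma=a$. Given $z$, the density $p_z$ of $X$ satisfies
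$$\ln\frac{p_z}{p_*}=\nu GV+\frac{\gamma V^2}2-\frac{\gamma^2\|z\|^2(U+V)^2}{2(1+\gamma\|z\|^2)}-\frac12\ln(1+\gamma\|z\|^2).$$
Let $\Xi=Ka(1+G^2)(1+\|Y\|^2)$. Since $\|z\|^2\le K$ and $V^2\le K\|Y\|^2$, the last three terms total at most $2\Xi$ in absolute value.

For fixed $X$, Jensen's inequality and Hoeffding's lemma give
$$0\le\ln\mathsf E_ze^{\nu GV}-\nu G\langle\mathsf Ez,Y\rangle\le\nu^2G^2K\|Y\|^2/2 .$$
The density $\widetilde p$ of $\widetilde P$ satisfies
$$\ln(\widetilde p/p_*)=\nu G\langle\mathsf Ez,Y\rangle-\nu^2G^2\|\mathsf Ez\|^2/2 .$$
The density $p=\mathsf E_zp_z$ of $P$ therefore obeys $|\ln(p/\widetilde p)|\le3\Xi$. It follows that
$$\int(p^{1/2}-\widetilde p^{1/2})^2\le\frac14\int(p+\widetilde p)\ln^2(p/\widetilde p)\le\frac94\big(\mathsf E_P\Xi^2+\mathsf E_{\widetilde P}\Xi^2\big).$$
Since $\nu^2\le a\le1$, the variable $G$ and each coordinate of $Y$ have bounded eighth moments under both laws. The right side is thus at most $CK^4a^2$. $\Box$
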